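\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\Prn}{\mathrm{Pr}_n}
\newcommand{\rg}{\operatorname{rg}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp rates and sample size for the uniform spectral convergence of empirical operators with discontinuous kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider graph Laplacians built from $n$ independent samples and a possibly discontinuous kernel. Let $\kappa$ be the ratio between the maximum of the kernel and the minimum of the degree. We prove that the uniform error of the eigenfunctions is at most of order $\sqrt{\kappa H/n}+\kappa^{3/2}H/n$, where $H$ is an entropy that does not depend on $n$, and the constant is explicit in the spectral gap and the imbalance of the degrees. In particular the rate for a fixed kernel is $n^{-1/2}$. Neither the first term nor the exponent $3/2$ can be improved. In the worst case uniform convergence needs $\kappa^{3/2-o(1)}$ samples, although order $\kappa\ln\kappa$ suffices for the eigenvalues.
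\end{abstract}

\section{Introduction}

Spectral clustering and Laplacian eigenmaps attach the weight $k(X_i,X_j)$ to each pair of data points, and describe each point by the values at that point of a few eigenvectors of a graph Laplacian. When the data are drawn independently from a measure $\mu$, these eigenvectors approximate the eigenfunctions of an operator determined by $k$ and $\mu$. For every point to be described correctly, the approximation has to hold in the uniform norm.

Convergence of the eigenvalues of kernel matrices goes back to \cite{KG}. Uniform convergence of eigenfunctions was proved in \cite{LBB} for continuous kernels bounded away from zero, and the rate $n^{-1/2}$ is obtained for regular kernels in \cite{LBB,ZXS}. Dias \cite{Dias} replaced continuity and positivity by integrated conditions, which allow the indicator function of a ball. His quantitative result \cite[Theorem 3]{Dias} gives the rate $\sqrt{\ln n/n}$ for one of his two Laplacians. If $k\le1$ and the degree is at least $a$, its constant is at least of order $a^{-6}$ times an unspecified constant that depends on the operator.

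The dependence on $a$ decides how many points are needed, since $na$ is the smallest expected degree of the graph. Divol \cite{Divol} proved that, under doubling and Poincar\'e conditions, $na\gtrsim\ln n$ is enough for eigenvalues, and for eigenfunctions in quadratic norms. (He uses continuous radial kernels and another normalization.) On manifolds there are also uniform estimates, see for instance \cite{CGL,DWW}. We know of no result that identifies the dependence on $a$ in the uniform norm for general kernels.

The purpose of this work is to identify it. For both Laplacians of \cite{Dias}, under weaker regularity than in \cite[Theorem 3]{Dias}, we bound the uniform error by a multiple of
\[
\sqrt{\frac{H}{na}}+\frac{H}{na^{3/2}},
\]
where $H$ is typically of order $\ln(1/a)$. One might expect that the second term could be dropped. This is so on spaces of polynomial growth, but it is false in general. For every $1<\beta<3/2$ we construct kernels with constant degree and a fixed spectral gap for which, with $n\approx a^{-\beta}$ points, an eigenvector converges in $L^2$ while its uniform error tends to infinity. The cause is a bias of order $1/(na)$, which a tree amplifies by almost $a^{-1/2}$.

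The tools for the upper bound are classical. The logarithm is removed by chaining with brackets, as in \cite{Oss}. Separating a linear term is a familiar idea, used in \cite{BP} for Gram matrices and in \cite{AFWZ} for entrywise bounds. What is new is the order in $a$ of the linear term and of the remainder, together with the example showing that both are sharp.

\section{Definitions and statement of results}

Let $(\X,d)$ be a compact metric space with a Borel probability measure $\mu$, let $X_1,X_2,\dots$ be independent with law $\mu$, and let $\mu_n=\frac1n\sum_{i\le n}\delta_{X_i}$. We write $B(\X)$ for the bounded complex Borel functions, $\|\cdot\|$ for the supremum norm and its operator norm, and $\|\cdot\|_2$ for the norm of $L^2(\mu)$. Balls are open, and $L_\delta$ is the least number of balls of radius $\delta$ that cover $\X$.

Given a symmetric Borel kernel $k\ge0$, put
\begin{gather*}
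d_\mu(x)=\int k(x,y)\,d\mu(y),\qquad h(x,y)=\frac{k(x,y)}2\Big(\frac1{d_\mu(x)}+\frac1{d_\mu(y)}\Big),\\
Tf(x)=\int h(x,y)f(y)\,d\mu(y),\qquad m_\mu=T1.
\end{gather*}
Replacing $\mu$ by $\mu_n$ everywhere defines $d_{n,\mu}$, $h_n$, $\hat T_n$ and $m_{n,\mu}$, provided that $\inf d_{n,\mu}>0$. We study
\[
Af=sf-Tf,\qquad A_nf=s_nf-\hat T_nf,\qquad s=1-\tau+\tau m_\mu,\qquad s_n=1-\tau+\tau m_{n,\mu},
\]
on $B(\X)$, where $\tau\in\{0,1\}$. These are the operators $U'_\mu,U'_{n,\mu}$ of \cite{Dias} when $\tau=0$, and $U_\mu,U_{n,\mu}$ when $\tau=1$. All results hold in both cases.

Let $k_\delta(x;y)=\sup_{x'\in B_\delta(x)}|k(x,y)-k(x',y)|$. As in \cite{Dias} we assume that
\begin{equation}\tag{K}\label{K}
k\le M,\qquad d_\mu\ge a>0,\qquad \sup_x\int k_\delta(x;y)\,d\mu(y)\le\omega(\delta).
\end{equation}
We also assume that there are radii $\delta_j>0$ and a number $H\ge1$ such that
\begin{equation}\tag{E}\label{E}
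\omega(\delta_j)\le a2^{-j}\quad(j\ge0),\qquad \sum_{j\ge0}2^{-j/2}\ln L_{\delta_j}\le H.
\end{equation}
Fix $u\in B(\X)$ with $\|u\|=1$ and $Au=\lambda u$, and numbers $0<\gamma\le\gamma_0\le1$ with
\begin{equation}\tag{G}\label{G}
\dist(\lambda,\sigma(A)\setminus\{\lambda\})\ge\gamma,\qquad \dist(\lambda,\rg(s))\ge\gamma_0.
\end{equation}
Such numbers exist for every eigenvalue outside the range $\rg(s)$. Let $V$ be the open disc of centre $\lambda$ and radius $\gamma/2$, and let $\Prn$ be the spectral projection of $A_n$ for $\sigma(A_n)\cap V$. Finally, fix $b\ge1$ with $\sup_x\int k(x,y)d_\mu(y)^{-1}d\mu(y)\le b$, and set
\[
\kappa=\frac Ma,\qquad K=\frac{b^{3/2}}{\gamma\gamma_0},\qquad \eps=\eps_n(t)=\sqrt{\frac{\kappa(H+t)}n}\qquad(t\ge2).
\]
The sample size will be required to satisfy
\begin{equation}\tag{S}\label{S}
n\ge C_0K^2\gamma^{-1}\kappa\,(H+t+\ln n).
\end{equation}
Outside Section \ref{sec:sharp}, the letters $C,C_0,C_1,c_1$ denote positive absolute constants, and $C$ may change from line to line.

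\begin{thm}\label{thm:main}
Assume \eqref{K}, \eqref{E}, \eqref{G} and \eqref{S}. With probability at least $1-Ce^{-t}$, the operator $A_n$ is well defined, the rank of $\Prn$ is the multiplicity of $\lambda$, and
\[
\|u-\Prn u\|\le C\left(K\sqrt{\frac{\kappa(H+t)}n}+K^2\,\frac{\kappa^{3/2}(H+t)}n\right).
\]
\end{thm}

The bound in \cite[Theorem 3]{Dias} is simultaneous in $n$. In that form we obtain the following.

\begin{thm}\label{thm:alln}
Assume \eqref{K}, \eqref{E} and \eqref{G}, and let $t\ge2$. With probability at least $1-Ce^{-t}$, for all $n$ satisfying \eqref{S},
\[
\|u-\Prn u\|\le C\left(K\sqrt{\frac{\kappa(H+t+\ln\ln n)}n}+K^2\,\frac{\kappa^{3/2}(H+t+\ln n)}n\right).
\]
\end{thm}

The second term can be reduced slightly when the gap is fixed, and removed when volumes grow polynomially.

\begin{thm}\label{thm:refined}
Under the assumptions of Theorem \ref{thm:main}, each of the following holds with probability at least $1-Ce^{-t}$.
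\begin{enumerate}
\item $\|u-\Prn u\|\le C'(\eps+\kappa^{1/2-\vartheta}\eps^2)$, where $C'$ and $\vartheta>0$ depend only on $b$ and $\gamma$.
\item Suppose that $k(x,y)=0$ when $d(x,y)\ge r$, and that $\mu(B_{jr}(x))\le C_Dj^D/\kappa$ for all $x$ and all integers $j\ge1$, where $C_D,D\ge1$. Then $\|u-\Prn u\|\le C'\eps$, where $C'$ depends only on $b,\gamma,C_D,D$.
\end{enumerate}
\end{thm}

Call a sequence of data $(\X,d,\mu,k,\lambda,u)$ \emph{regular} if it satisfies \eqref{K}, \eqref{E} and \eqref{G} with $b,\gamma,\gamma_0$ fixed, $\kappa\to\infty$ and $H=O(\ln\kappa)$.

\begin{thm}\label{thm:lower}
For every $\beta<3/2$ there are $c>0$ and a regular sequence, with $\X$ finite, $d_\mu=1$ and $\lambda$ simple, that has the following properties.
\begin{enumerate}
\item If $n/(\kappa\ln\kappa)\to\infty$ along the sequence, then $\|u-\Prn u\|_{L^2(\mu_n)}\to0$ in probability, and with probability tending to one
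\[
\max_{i\le n}|u(X_i)-\Prn u(X_i)|\ge c\left(\sqrt{\frac{\kappa\ln\kappa}n}+\frac{\kappa^\beta}n\right).
\]
\item For each member of the sequence, $\limsup_n\sqrt{n/\ln\ln n}\,\|u-\Prn u\|>0$ almost surely.
\end{enumerate}
\end{thm}

\begin{corollary}\label{cor:threshold}
Let $\beta>1$ and $n=\lceil\kappa^\beta\rceil$. Then $\|u-\Prn u\|\to0$ in probability along every regular sequence if and only if $\beta\ge3/2$.
\end{corollary}

\begin{remark}
In \cite[Theorem 3]{Dias} it is assumed that $L_\delta\le C_L\delta^{-m}$ and $\omega(\delta)\le C_\omega\delta^{m'}$. Taking $\delta_j=\min\{1,(a2^{-j}/C_\omega)^{1/m'}\}$ then gives \eqref{E} with
\[
H=C\Big(1+\ln C_L+\frac m{m'}\ln(e+C_\omega/a)\Big).
\]
With the same covering numbers, \eqref{E} also allows $\omega(\delta)=|\ln\delta|^{-3}$ for small $\delta$. For a fixed kernel and fixed $t$, condition \eqref{S} excludes only finitely many $n$.
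\end{remark}

\begin{remark}
One can always take $b=\sup d_\mu/\inf d_\mu\le\kappa$. For $k(x,y)=\chi_{B_r(x)}(y)$ and a doubling measure one can take the doubling constant, for every $r$, because $B_r(x)\subset B_{2r}(y)$ when $y\in B_r(x)$. Our sharpness statements concern $n$ and $\kappa$. We do not claim that the powers of $b$, $\gamma$ and $\gamma_0$ are optimal.
\end{remark}

\section{Preliminaries}

Multiplying $k$ by a constant does not change the operators, so from now on $a=1$ and $M=\kappa$. We write $\mu(f)=\int f\,d\mu$, $\nu_n=\mu_n-\mu$, and $F_x=F(x,\cdot)$ for a kernel $F$. Let
\[
p(x,y)=k(x,y)/d_\mu(x),\qquad p^*(x,y)=p(y,x),\qquad\text{so that}\quad h=\tfrac12(p+p^*).
\]
For $F\in\{p,p^*,h\}$ we have
\begin{equation}\label{eq:F}
0\le F\le\kappa,\qquad \mu(F_x)\le b,\qquad \|F_x\|_2^2\le b\kappa,
\end{equation}
and $b$ can be replaced by $1$ when $F=p$. Schur's test, applied to $p$, bounds the norm of $T$ on $L^2(\mu)$ by $\sqrt b$. Put $E_{j,x}=k_{\delta_j}(x;\cdot)+2^{-j}p_x$. For $x'\in B_{\delta_j}(x)$ we have $|d_\mu(x)-d_\mu(x')|\le2^{-j}$, and therefore
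\begin{equation}\label{eq:bracket}
|F_{x'}-F_x|\le E_{j,x},\qquad E_{j,x}\le2\kappa,\qquad \mu(E_{j,x})\le2^{1-j}.
\end{equation}
In particular $s$ is continuous, and $x\mapsto h_x$ is continuous into $L^2(\mu)$. Suprema over $x\in\X$ of jointly Borel functions are universally measurable, so all suprema below are measurable once the measures are completed.

We write $Z\prec R$ when $(\mathbb E|Z|^t)^{1/t}\le CR$. By Markov's inequality this implies $|Z|\le eCR$ with probability at least $1-e^{-t}$. If $f_1,\dots,f_L$ satisfy $|f_i|\le R$ and $\|f_i\|_2^2\le v$, then Bernstein's inequality, a union bound and integration of the tail give
\begin{equation}\label{eq:bern}
\max_{i\le L}|\nu_n(f_i)|\prec\sqrt{\frac{v(t+\ln L)}n}+\frac{R(t+\ln L)}n.
\end{equation}
We need two further inequalities. The first is \cite[Lemma 1]{Oli} after rescaling; see also the comment following that lemma. We write $\|\cdot\|_{\rm op}$ for operator norms on Hilbert spaces.

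\begin{thm}\label{thm:oli}
Let $Y_1,\dots,Y_n$ be i.i.d.\ vectors in a separable Hilbert space, with $|Y_1|^2\le R$ and $\|\mathbb E\,Y_1\otimes Y_1\|_{\rm op}\le v$. For $x>0$,
\[
\mathbb P\Big(\Big\|\frac1n\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|_{\rm op}\ge x\Big)\le4n^2\exp\Big(-\frac{nx^2}{16Rv+8Rx}\Big).
\]
\end{thm}

\begin{thm}[Decoupling, \cite{PM}]\label{thm:dec}
Let $(X_i')$ be an independent copy of $(X_i)$, and let $f_{ij}$ be measurable maps from $\X^2$ to a finite dimensional normed space. For $x>0$,
\[
\mathbb P\Big(\Big|\sum_{i\ne j}f_{ij}(X_i,X_j)\Big|\ge x\Big)\le C\,\mathbb P\Big(C\Big|\sum_{i\ne j}f_{ij}(X_i,X'_j)\Big|\ge x\Big).
\]
\end{thm}

Integrating the tails gives the same comparison for $L^t$ norms.

\section{Relation between the uniform and the quadratic spectrum}

The operators $A$ and $A_n$ are self-adjoint on $L^2(\mu)$ and $L^2(\mu_n)$ respectively. The next lemma carries information from these spaces to $B(\X)$.

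\begin{lemma}\label{lem:transfer}
Let $\rho$ be a Borel probability measure, $\psi\in B(\X)$ a real function, and $g$ a bounded real symmetric Borel kernel with $\sup_x\|g_x\|_{L^2(\rho)}\le R$. Put $Sf(x)=\psi(x)f(x)-\rho(g_xf)$, and let $\Sigma$ be the spectrum of $S$ on $L^2(\rho)$. Outside $\overline{\rg(\psi)}$, the spectrum of $S$ on $B(\X)$ coincides with $\Sigma$ and consists of isolated eigenvalues, whose spectral projections have the same finite rank on both spaces. For $z\notin\Sigma\cup\overline{\rg(\psi)}$,
\[
\|(z-S)^{-1}\|\le\frac1{\dist(z,\rg(\psi))}\Big(1+\frac R{\dist(z,\Sigma)}\Big).
\]
\end{lemma}

\begin{proof}
The integral part of $S$ is Hilbert--Schmidt, so the points of $\Sigma$ outside $\overline{\rg(\psi)}$ are isolated eigenvalues of finite multiplicity. Let $z\notin\overline{\rg(\psi)}$ and $f\in B(\X)$. If $(z-S)\varphi=f$ in $L^2(\rho)$, then exactly one representative of $\varphi$ solves the equation at every point, namely
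\begin{equation}\label{eq:extend}
\varphi(x)=\frac{f(x)-\rho(g_x\varphi)}{z-\psi(x)},
\end{equation}
and it is bounded. This identifies the eigenspaces and the resolvents, and Cauchy--Schwarz gives the bound. The bound shows that the poles of the resolvent on $B(\X)$ are simple, so the spectral projections have the eigenspaces as their ranges.
\end{proof}

By \eqref{G} it follows that $\lambda$ is real, and that the rest of the spectrum of $A$ on $L^2(\mu)$ is at distance at least $\gamma$ from $\lambda$.

\section{Uniform estimates for the kernel operators}

We first estimate the sampling error on a fixed function, and then on a function which is itself a sampling error. Define
\[
[f]=\max_{F\in\{p,p^*,h\}}\sup_x|\nu_n(F_xf)|,\qquad \eta(x)=\frac{d_{n,\mu}(x)}{d_\mu(x)}-1=\nu_n(p_x).
\]

\begin{lemma}\label{lem:first}
Suppose that $\eps\le1$.
\begin{enumerate}
\item There are a deterministic finite set $\mathcal N\subset\X$ and a random variable $\Xi\prec\eps$ such that, simultaneously for all $f\in B(\X)$,
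\[
[f]\le\max_F\max_{x\in\mathcal N}|\nu_n(F_xf)|+\Xi\|f\|.
\]
\item For deterministic $f\in B(\X)$ we have $[f]\prec\sqrt b\,\eps\|f\|$. Moreover $\|\eta\|\prec\eps$.
\item If $J:L^2(\mu)\to B(\X)$ is linear, with $\|Jf\|_2\le\|f\|_2$ and $\|Jf\|\le\sqrt\kappa\|f\|_2$, then $\sup_x|\nu_n(Jh_x)|\prec\sqrt b\,\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal N_j$ be the set of centres of a minimal cover by balls of radius $\delta_j$, and choose $\pi_jx\in\mathcal N_j$ with $x\in B_{\delta_j}(\pi_jx)$. Put $e_j=\kappa(t+\ln L_{\delta_j}+\ln L_{\delta_{j-1}})/n$, omitting the last term when $j=0$. Let $j_*\ge0$ be the least integer with $2^{-j_*}\le\eps$. From \eqref{E}, Cauchy--Schwarz and $2^{j_*}\le2/\eps$ we obtain in turn
\begin{equation}\label{eq:sums}
\sum_j2^{-j/2}e_j\le C\eps^2,\qquad \sum_j\sqrt{2^{-j}e_j}\le C\eps,\qquad \sum_{j\le j_*}e_j\le C\eps.
\end{equation}

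\textit{1.} Take $\mathcal N=\mathcal N_{j_*}$ and $\Xi=\max_{x\in\mathcal N}(\mu_n+\mu)(E_{j_*,x})$. By \eqref{eq:bracket} we have $|\nu_n((F_x-F_{\pi_{j_*}x})f)|\le\Xi\|f\|$. By \eqref{eq:bern} we have $\Xi\prec2^{-j_*}+\sqrt{2^{-j_*}e_{j_*}}+e_{j_*}\le C\eps$.

\textit{2.} For $j\ge1$ there are at most $L_{\delta_j}L_{\delta_{j-1}}$ increments $F_{\pi_jx}-F_{\pi_{j-1}x}$. Each is bounded by $\kappa$ and has $L^1$ norm at most $6\cdot2^{-j}$, hence squared $L^2$ norm at most $6\kappa2^{-j}$. Let $\|f\|=1$. Telescoping up to $j_*$ and applying \eqref{eq:bern} at each level gives
\[
[f]\prec\sqrt{be_0}+\sum_{j\le j_*}\big(\sqrt{2^{-j}e_j}+e_j\big)+\eps\le C\sqrt b\,\eps.
\]
For $F=p$ the factor $b$ is absent, which gives the bound on $\eta$.

\textit{3.} Since $Jh_{\pi_jx}\to Jh_x$ uniformly, we may telescope over all $j$. The increments at level $j$ have squared $L^2$ norm at most $6\kappa2^{-j}$ and are bounded by $\sqrt6\,\kappa2^{-j/2}$. Thus
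\[
\sup_x|\nu_n(Jh_x)|\prec\sqrt b\,(\sqrt{e_0}+e_0)+\sum_{j\ge1}\big(\sqrt{2^{-j}e_j}+2^{-j/2}e_j\big),
\]
and \eqref{eq:sums} finishes the proof.
\end{proof}

Since $\eps_n(2t)\le\sqrt2\,\eps_n(t)$, the lemma can also be used with moments of order $2t$ when $\eps\le1/2$.

\begin{lemma}\label{lem:second}
Suppose that $\eps\le1/2$. Let $\Gamma$ be a Borel kernel and $v(y)=\nu_n(\Gamma_y)$. If $|\Gamma|\le R\kappa$ and $(\mathbb E\|v\|^{2t})^{1/(2t)}\le R\eps$, then $[v]\prec bR\eps^2$.
\end{lemma}

\begin{proof}
Take $\mathcal N$ and $\Xi$ from Lemma \ref{lem:first}, applied with $2t$. Cauchy--Schwarz gives $\Xi\|v\|\prec R\eps^2$, so it is enough to treat the maximum over $x\in\mathcal N$ for one $F$. Put
\[
\bar\Gamma(y,y')=\Gamma(y,y')-\mu(\Gamma_y),\qquad \Phi_x(y,y')=F_x(y)\bar\Gamma(y,y')-\mu\big(F_x\bar\Gamma(\cdot,y')\big).
\]
Let $v'$ be the copy of $v$ built from $(X_j')$. Then
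\[
\nu_n(F_xv)=\frac1{n^2}\sum_{i,j}\Phi_x(X_i,X_j),\qquad \nu_n(F_xv')=\frac1{n^2}\sum_{i,j}\Phi_x(X_i,X'_j).
\]
Since $|\Phi_x(y,y')|\le2R\kappa(F_x(y)+b)$, the terms with $i=j$ contribute to either expression at most $2R\kappa(2b+[1])/n\prec bR\eps^2$. Conditioning on $(X_j')$ and using part 2 of Lemma \ref{lem:first}, we get $\max_{x\in\mathcal N}|\nu_n(F_xv')|\prec\sqrt b\,R\eps^2$. Theorem \ref{thm:dec} in $\ell^\infty(\mathcal N)$ now bounds the terms with $i\ne j$ in the first expression.
\end{proof}

From now on we assume \eqref{S}, with $C_0$ large. It makes $b\eps/\gamma$ as small as we wish. For a suitable $C_1$, the event
\[
\Omega_0=\{\|\eta\|\le C_1\eps,\ [1]\le C_1\sqrt b\,\eps\}
\]
has probability at least $1-2e^{-t}$. On $\Omega_0$ we have $\|\eta\|\le1/2$, so $A_n$ is well defined, and
\begin{equation}\label{eq:hn}
h_n(x,y)=\frac12\Big(\frac{p(x,y)}{1+\eta(x)}+\frac{p^*(x,y)}{1+\eta(y)}\Big).
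\end{equation}
It follows that on $\Omega_0$, for all $x$,
\begin{equation}\label{eq:good}
|h_n-h|\le2\|\eta\|h,\quad \mu_n(h_x)\le2b,\quad \|h_n(x,\cdot)\|^2_{L^2(\mu_n)}\le8b\kappa,\quad \|s_n-s\|\le Cb\eps.
\end{equation}
Put $\Delta=A_n-A$. Then $\Delta f(x)=(s_n-s)(x)f(x)-\mu_n((h_n-h)_xf)-\nu_n(h_xf)$, so on $\Omega_0$
\begin{equation}\label{eq:Delta}
\|\Delta f\|\le[f]+Cb\eps\|f\|\qquad\text{for all }f\in B(\X).
\end{equation}

\section{Convergence of the spectrum}

We now show that the gap around $\lambda$ survives sampling. The first step of the proof follows the method for random submatrices of \cite{RV,Tropp}.

\begin{prop}\label{prop:gap}
There is an event $\Omega_1\subset\Omega_0$ of probability at least $1-Ce^{-t}$ on which the spectrum of $A_n$ on $L^2(\mu_n)$ is at distance at least $\gamma/8$ from $\partial V$, the rank of $\Prn$ is the multiplicity of $\lambda$, and
\begin{equation}\label{eq:Lambda}
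\Lambda_n:=\sup_{z\in\partial V}\|(z-A_n)^{-1}\|\le\frac{C\sqrt{b\kappa}}{\gamma\gamma_0}.
\end{equation}
\end{prop}

\begin{proof}
Let $\varsigma=c_1\gamma$. We will choose $c_1\le1/8$ small, and then $C_0$ large. With $l=t+\ln n$, condition \eqref{S} gives
\begin{equation}\label{eq:size}
n\gamma^3\gamma_0^2\ge C_0b^3\kappa l.
\end{equation}
Let $\theta_i$ be the finitely many eigenvalues of $T$ on $L^2(\mu)$ with $|\theta_i|>\varsigma$. Let $\phi_i$ be corresponding real orthonormal eigenfunctions, defined everywhere by $\phi_i(x)=\mu(h_x\phi_i)/\theta_i$. Put
\[
g(x,y)=\sum_i\theta_i\phi_i(x)\phi_i(y),\qquad \tilde g=h-g.
\]
The operator with kernel $\tilde g$ has norm at most $\varsigma$ on $L^2(\mu)$. Since $g_x$ is an orthogonal projection of $h_x$, for every $x$ we have
\begin{equation}\label{eq:lev}
\|g_x\|_2^2=\sum_i\theta_i^2\phi_i(x)^2\le b\kappa,\qquad \|\tilde g_x\|_2^2\le b\kappa,\qquad |\tilde g|\le2b\kappa/\varsigma.
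\end{equation}
Define $\bar Af(x)=s(x)f(x)-\mu(g_xf)$ on $L^2(\mu)$, and $\bar A_nf(x)=s(x)f(x)-\mu_n(g_xf)$ on $L^2(\mu_n)$. Then $\|A-\bar A\|_{\rm op}\le\gamma/8$.

\textit{Step 1: comparison of $A_n$ with $\bar A_n$.} We claim that the matrix $\frac1n(\tilde g(X_i,X_j))_{i,j}$ has norm at most $C\varsigma$ with probability at least $1-Ce^{-t}$, where $C$ does not depend on $c_1$. By \eqref{eq:size} and \eqref{eq:lev} we have $|\tilde g|/n\le\varsigma$, so adding or removing the diagonal changes norms by at most $\varsigma$. By Theorem \ref{thm:dec} it is therefore enough to bound $Z=\frac1n(\tilde g(X_i,X'_j))_{i,j}$.

Let $\mu_n'$ be the empirical measure of $(X_j')$, and $\phi=(\phi_i)_i$. With probability at least $1-Ce^{-t}$,
\[
\sup_x\mu_n'(h_x)\le2b,\qquad \|\mu_n'(\phi\otimes\phi)\|_{\rm op}\le2,\qquad \Big\|\frac1n\sum_j\tilde g_{X_j'}\otimes\tilde g_{X_j'}\Big\|_{\rm op}\le2\varsigma^2.
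\]
Indeed the first bound is in \eqref{eq:good}, and by Theorem \ref{thm:oli} and \eqref{eq:lev} each of the others fails with probability at most $4n^2\exp(-n\varsigma^2/(24b\kappa))\le4e^{-t}$. Fix such a sample $(X_j')$. The vectors $Y_i=n^{-1/2}(\tilde g(X_i,X_j'))_j$ are then i.i.d., and
\[
|Y_i|^2\le2\mu_n'(h_{X_i}^2)+2\mu_n'(g_{X_i}^2)\le8b\kappa.
\]
The matrix $\mathbb E\,Y_1\otimes Y_1$ is the Gram matrix of the functions $n^{-1/2}\tilde g_{X_j'}$, so its norm is at most $2\varsigma^2$. As $Z^{\mathsf T}Z=\frac1n\sum_iY_i\otimes Y_i$, Theorem \ref{thm:oli} gives $\|Z\|_{\rm op}\le2\varsigma$ with conditional probability at least $1-4e^{-t}$. This proves the claim.

By the claim, \eqref{eq:good} and Schur's test, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:step1}
\|A_n-\bar A_n\|_{\rm op}\le Cb\eps+C\varsigma\le\gamma/8.
\end{equation}

\textit{Step 2: comparison of $\bar A_n$ with $\bar A$.} Let $\Psi=(|\theta_i|^{1/2}\phi_i)_i$ and $S=\operatorname{diag}(\operatorname{sign}\theta_i)$, and put
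\[
G(z)=\mu\Big(\frac{\Psi\otimes\Psi}{z-s}\Big),\qquad G_n(z)=\mu_n\Big(\frac{\Psi\otimes\Psi}{z-s}\Big).
\]
By the Weinstein--Aronszajn formula \cite[Chapter IV, \S6]{Kato}, the multiplicity of $z\notin\rg(s)$ as an eigenvalue of $\bar A$ is its order as a zero of $\det(I+SG)$. The same holds for $\bar A_n$ and $G_n$.

Let $\mathcal A$ be the annulus $\gamma/4\le|z-\lambda|\le3\gamma/4$. On it $\|(z-\bar A)^{-1}\|_{\rm op}\le8/\gamma$. The map $\mathcal U\xi=\Psi\cdot\xi$ into $L^2(\mu)$ has squared norm at most $\sqrt b$, and the resolvent identity gives $(I+SG(z))^{-1}=I-S\,\mathcal U^*(z-\bar A)^{-1}\mathcal U$. Hence
\begin{equation}\label{eq:inv}
\|(I+SG(z))^{-1}\|_{\rm op}\le9\sqrt b/\gamma\qquad(z\in\mathcal A).
\end{equation}
Let $\chi=\gamma_0/(s-\lambda)$, which takes values in $[-1,1]$. For $z\in\mathcal A$,
\[
G_n(z)-G(z)=-\sum_{j\ge1}\frac{(z-\lambda)^{j-1}}{\gamma_0^j}\,\nu_n(\chi^j\,\Psi\otimes\Psi).
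\]
Apply Theorem \ref{thm:oli} to the vectors $\sqrt{(\chi^j)_\pm}\,\Psi$ evaluated at the sample, with $R=b\kappa/\varsigma$, $v=\sqrt b$ and $x=j\gamma\gamma_0/(300\sqrt b)$. By \eqref{eq:size} each exceptional probability is at most $4n^2e^{-2jl}$, and these sum to at most $Ce^{-t}$. Outside the exceptional events,
\[
\|G_n(z)-G(z)\|_{\rm op}\le\frac{2\gamma}{300\sqrt b}\sum_{j\ge1}j\Big(\frac34\Big)^{j-1}<\frac\gamma{9\sqrt b}\qquad(z\in\mathcal A).
\]
With \eqref{eq:inv}, this shows that every convex combination of $I+SG$ and $I+SG_n$ is invertible on $\mathcal A$. Thus $\bar A_n$ has no eigenvalue in $\mathcal A$. By the argument principle it has as many eigenvalues in $V$ as $\bar A$, and hence as $A$.

\textit{Step 3.} By \eqref{eq:step1} and Weyl's inequality, $A_n$ has the same number of eigenvalues in $V$ on $L^2(\mu_n)$, and none at distance less than $\gamma/8$ from $\partial V$. By \eqref{eq:good} we have $\dist(\overline V,\rg(s_n))\ge\gamma_0/4$. Lemma \ref{lem:transfer} with $R=\sqrt{8b\kappa}$ gives the rank and \eqref{eq:Lambda}.
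\end{proof}

\section{Rates of convergence}

Applying \eqref{eq:Lambda} directly to $\Delta u$ would give an error of order $\sqrt\kappa\,\eps$, which is small only when $n\gg\kappa^2$. We do better by arranging that $\Lambda_n$ multiplies only terms of second order.

\begin{prop}\label{prop:expansion}
There is a bounded Borel kernel $\Gamma$, independent of $n$ and $t$, such that $v^{(n)}(x)=\nu_n(\Gamma_x)$ satisfies $\|v^{(n)}\|\prec K\eps$ whenever $\eps\le1$. Under \eqref{S} there is a random variable $\mathcal R_n\prec bK\eps^2$ such that on $\Omega_1$
\[
\|\Prn u-u-v^{(n)}\|\le\Lambda_n\mathcal R_n.
\]
\end{prop}

\begin{proof}
\textit{Step 1: the linear part of $\Delta u$.} Put
\[
\tilde u(x,y)=\tau u(x)-u(y),\qquad h^1(x,y)=\tfrac12\big(p(x,y)\eta(x)+p^*(x,y)\eta(y)\big).
\]
Then $|\tilde u|\le2$, and on $\Omega_0$ we have $\Delta u(x)=\mu_n((h_n\tilde u)_x)-\mu((h\tilde u)_x)=w(x)+w'(x)$, where
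\[
w(x)=\nu_n(h_x\tilde u_x)-\mu(h^1_x\tilde u_x),\qquad w'(x)=\mu_n\big((h_n-h+h^1)_x\tilde u_x\big)-\nu_n(h_x^1\tilde u_x).
\]
The function $w$ is defined for every sample, and Lemma \ref{lem:first} gives
\begin{equation}\label{eq:w}
\|w\|\le[1]+[u]+2b\|\eta\|\prec b\eps.
\end{equation}
On $\Omega_0$, equation \eqref{eq:hn} gives $|h_n-h+h^1|\le2\|\eta\|^2h$, and so
\[
\|w'\|\le8b\|\eta\|^2+\|\eta\|([1]+[u])+[\eta]+[\eta u].
\]
Lemma \ref{lem:second} applies to $\eta$ and $\eta u$, with the kernels $p(y,y')$ and $u(y)p(y,y')$ and with $R=C$. Therefore
\begin{equation}\label{eq:wprime}
\mathbf 1_{\Omega_0}\|w'\|\prec b\eps^2.
\end{equation}
Substituting $\eta(y)=\nu_n(p_y)$ shows that $w(x)=\nu_n(W_x)$, where
\[
W(x,y')=h(x,y')\tilde u(x,y')-\tfrac12p(x,y')\mu(p_x\tilde u_x)-\tfrac12\int p(y,x)\tilde u(x,y)p(y,y')\,d\mu(y).
\]
We have $|W(x,y')|\le2h(x,y')+p(x,y')+\int p(y,x)p(y,y')\,d\mu(y)$. By \eqref{eq:F}, $|W|\le4b\kappa$, and the integral of $|W|$ in either variable is at most $4b$. Hence the operator with kernel $W$ has norm at most $4b$ on $L^2(\mu)$, and $\|W(\cdot,y')\|_2\le4b\sqrt\kappa$ for all $y'$.

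\textit{Step 2: the resolvent of $A$ applied to $w$.} For $z\in\partial V$ let $v_z=(z-A)^{-1}w$, and define
\[
J_zf(y')=\int W(y,y')\,\big((z-A)^{-1}f\big)(y)\,d\mu(y)\qquad(f\in L^2(\mu)).
\]
Then $\|J_zf\|_2\le8b\gamma^{-1}\|f\|_2$ and $\|J_zf\|\le8b\gamma^{-1}\sqrt\kappa\|f\|_2$. The resolvent is symmetric for the bilinear form $\mu(ff')$, so
\[
\mu(h_xv_z)=\mu\big(w\,(z-A)^{-1}h_x\big)=\nu_n(J_zh_x).
\]
Formula \eqref{eq:extend} now gives
\[
v_z(x)=\nu_n(\Gamma^z_x),\qquad \Gamma^z_x=\frac{W_x-J_zh_x}{z-s(x)}.
\]
This kernel is jointly Borel, because $J_zh_x(y')$ is continuous in $(z,x)$ and Borel in $y'$. Since $|z-s|\ge\gamma_0/2$, we have $|\Gamma^z|\le24K\kappa$. By \eqref{eq:w} and part 3 of Lemma \ref{lem:first},
\[
\|v_z\|\prec\gamma_0^{-1}\big(b\eps+b^{3/2}\gamma^{-1}\eps\big)\le2K\eps.
\]
Under \eqref{S} the same holds for moments of order $2t$. Lemma \ref{lem:second} and \eqref{eq:Delta} then give
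\begin{equation}\label{eq:Dv}
\mathbf 1_{\Omega_0}\|\Delta v_z\|\prec bK\eps^2.
\end{equation}

\textit{Step 3: integration over $\partial V$.} Write $\langle\,\cdot\,\rangle$ for the average over $z\in\partial V$. From $(z-A_n)u=(z-\lambda)u-\Delta u$ we obtain, on $\Omega_1$,
\[
\Prn u=\frac1{2\pi i}\oint_{\partial V}\frac{u+(z-A_n)^{-1}\Delta u}{z-\lambda}\,dz=u+\big\langle(z-A_n)^{-1}\Delta u\big\rangle.
\]
Since $w=(z-A_n)v_z+\Delta v_z$, this becomes
\[
\Prn u-u=\langle v_z\rangle+\big\langle(z-A_n)^{-1}(w'+\Delta v_z)\big\rangle.
\]
Take $\Gamma=\langle\Gamma^z\rangle$ and $\mathcal R_n=\mathbf 1_{\Omega_0}\langle\|w'\|+\|\Delta v_z\|\rangle$. The required bounds follow from Step 2, \eqref{eq:wprime} and Minkowski's integral inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Propositions \ref{prop:gap} and \ref{prop:expansion}, with probability at least $1-Ce^{-t}$ the event $\Omega_1$ holds and
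\begin{equation}\label{eq:final}
\|u-\Prn u\|\le C(K\eps+\Lambda_nbK\eps^2).
\end{equation}
By \eqref{eq:Lambda} we have $\Lambda_nb\le CK\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alln}]
After tripling $C_0$ we may apply both propositions with $t+2\ln n$ in place of $t$. The exceptional probabilities $Ce^{-t}n^{-2}$ are summable, and this bounds $\Lambda_n\mathcal R_n$ by the second term of the statement for all $n$ satisfying \eqref{S}.

The function $nv^{(n)}$ is a sum of $n$ independent centred functions, so $\|nv^{(n)}\|$ is a submartingale. Suppose that $(2^{j-1},2^j]$ contains an integer satisfying \eqref{S}, and put $t_j=t+2\ln j$. Then $\eps_{2^j}(t_j)\le1$, and Doob's inequality in $L^{t_j}$ gives
\[
\max_{n\le2^j}\|nv^{(n)}\|\le C2^jK\eps_{2^j}(t_j)
\]
except with probability $e^{-t}j^{-2}$. Summing over $j$ gives the first term.
\end{proof}

For Theorem \ref{thm:refined} we approximate the resolvent by polynomials, as is done for band matrices in \cite{DMS}.

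\begin{proof}[Proof of Theorem \ref{thm:refined}]
By \eqref{eq:final} it is enough to prove $\Lambda_n\le C'\kappa^{1/2-\vartheta}$ in the first case, and $\Lambda_n\le C'$ in the second. We work on $\Omega_1$ and fix $z\in\partial V$. We have $|\lambda|\le2b$, so by \eqref{eq:good} the number $11b$ bounds $|z-s_n|$ and the norms of $z-A_n$ on $B(\X)$ and on $L^2(\mu_n)$. Put
\[
Q=I-(11b)^{-2}(\bar z-A_n)(z-A_n),\qquad \varrho=1-\Big(\frac\gamma{88b}\Big)^2.
\]
Then $\|Q\|\le2$, and $0\le Q\le\varrho$ on $L^2(\mu_n)$. The operator $Q$ is the sum of multiplication by $1-(11b)^{-2}|z-s_n|^2\in[0,\varrho]$ and of
\[
-(11b)^{-2}\big((\bar z-s_n)\hat T_n+\hat T_n(z-A_n)\big).
\]
By \eqref{eq:good}, the latter has norm at most $\sqrt\kappa$ from $L^2(\mu_n)$ to $B(\X)$. Induction on $j$ gives
\begin{equation}\label{eq:Q}
|Q^jf(x)|\le\varrho^j|f(x)|+j\varrho^{j-1}\sqrt\kappa\,\|f\|_{L^2(\mu_n)}.
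\end{equation}
Hence $(z-A_n)^{-1}=(11b)^{-2}(\bar z-A_n)\sum_{j\ge0}Q^j$, and its norm is at most $\sum_j\|Q^j\|$.

\textit{1.} We have $\|Q^j\|\le2^j$ and $\|Q^j\|\le2(j+1)\varrho^j\sqrt\kappa$. Choose $\vartheta\in(0,1/2)$ with $2^{2\vartheta}\varrho^{1-2\vartheta}<1$. Taking the geometric mean of the two bounds with weights $2\vartheta$ and $1-2\vartheta$ gives $\sum_j\|Q^j\|\le C'\kappa^{1/2-\vartheta}$.

\textit{2.} For $j\ge1$, the value $Q^jf(x)$ depends only on the restriction of $f$ to $B_{2jr}(x)$. If this ball contains a sample point $X_i$, then it lies in $B_{4jr}(X_i)$. Conditioning on $X_i$ and using Chernoff's bound, we find that $\mu_n(B_{4jr}(X_i))\le3C_D(4j)^D/\kappa$ except with probability $e^{-nj/\kappa}$. By \eqref{S}, the sum of these probabilities over $i$ and $j$ is at most $Ce^{-t}$. Applying \eqref{eq:Q} to $f\chi_{B_{2jr}(x)}$ now gives $\|Q^j\|\le\varrho^j+j\varrho^{j-1}\sqrt{3C_D(4j)^D}$, which is summable.
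\end{proof}

\section{Sharpness of the rates}\label{sec:sharp}

The example has two parts with a common eigenvalue, joined at a point $x_0$ where their contributions cancel. One part consists of many light points, and sampling shifts its eigenvalue by order $\kappa/n$. This spoils the cancellation, and a tree attached to $x_0$ amplifies the resulting error.

Fix a large integer $q$ with $\log_q8\le3/2-\beta$. In this section all constants may depend on $q$, but not on $n$ or on the index $\ell\ge1$ of the sequence. Put
\[
\alpha=2/\sqrt q,\qquad \rho=2\alpha^2/(1-\alpha),\qquad N=q^\ell.
\]
Let $\mathcal T$ be the complete $q$-ary tree of depth $\ell$, with root $o$ and set of leaves $\mathcal L$. Let $\X$ be the disjoint union of $\mathcal T$, a set $Y$ of $N$ points and three points $x_0,x_1,x_2$, with the discrete metric. Define symmetric weights $\mathsf w$ as follows. Each edge of $\mathcal T$, and a loop at $o$, has weight $1/((q+1)N)$. For $x\in\mathcal L$ and $y\in Y$,
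\begin{gather*}
\mathsf w(x,x_0)=\frac q{(q+1)N},\qquad \mathsf w(y,x_1)=\frac\rho N,\qquad \mathsf w(y,y)=\frac{\alpha\rho}{(1-\alpha)N},\\
\mathsf w(x_1,x_0)=1-\rho,\qquad \mathsf w(x_2,x_0)=1-2\alpha,\qquad \mathsf w(x_2,x_2)=2\alpha.
\end{gather*}
All other weights are zero. The sum $\mathsf w(x)=\sum_{x'}\mathsf w(x,x')$ equals $1/N$ on $\mathcal T$, equals $\rho/((1-\alpha)N)$ on $Y$, equals $1$ at $x_1$ and $x_2$, and lies in $[2,3]$ at $x_0$. Let $\mu$ be the probability measure proportional to it, and put
\[
P(x,x')=\mathsf w(x,x')/\mathsf w(x),\qquad k(x,x')=P(x,x')/\mu(\{x'\}).
\]
Then $k$ is symmetric, $d_\mu=m_\mu=1$, and $A=I-P$ for both values of $\tau$. Conditions \eqref{K} and \eqref{E} hold with $a=b=1$, $\kappa=\max k\asymp N$, $\omega(\delta)=\kappa\delta$ and $H=4\ln|\X|$.

\begin{lemma}\label{lem:example}
The number $\lambda=1-2\alpha$ is a simple eigenvalue of $A$, and \eqref{G} holds with $\gamma=\gamma_0=\alpha/20$. An eigenfunction is given by
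\[
u(x_1)=1,\qquad u=\frac{1-\alpha}\alpha\ \text{ on }Y,\qquad u(x_2)=-\frac{1-\rho}{1-2\alpha},\qquad u=0\ \text{ on }\mathcal T\cup\{x_0\}.
\]
\end{lemma}

\begin{proof}
Substitution gives $Pu=2\alpha u$. Deleting the row and the column of $x_0$ from $P$ leaves a matrix $P^\circ$ with three blocks. The block of $\mathcal T$ has norm at most $2\sqrt q/(q+1)\le\alpha$, by Schur's test with the function equal to $q^{-j/2}$ at depth $j$. The block of $Y\cup\{x_1\}$ has the eigenvalue $\alpha$ with multiplicity $N-1$, and the simple eigenvalues $-\alpha$ and $2\alpha$. The block of $x_2$ is the number $2\alpha$.

If $Pf=2\alpha f$, the equation at $x_2$ forces $f(x_0)=0$. So $f$ lies in the two dimensional eigenspace of $P^\circ$, and the equation at $x_0$ makes it a multiple of $u$.

Suppose that $z$ is an eigenvalue of $P$ with $0<|z-2\alpha|<\alpha/20$. Taking the Schur complement at $x_0$ gives $z=\sum_{\theta\in\sigma(P^\circ)}c_\theta/(z-\theta)$, where
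\[
c_\theta\ge0,\qquad \sum_\theta c_\theta=\sum_xP(x_0,x)P(x,x_0)\le1,\qquad c_{2\alpha}\ge P(x_0,x_2)P(x_2,x_0)\ge\tfrac14.
\]
The term $\theta=2\alpha$ has modulus larger than $5/\alpha$, and the other terms add up to at most $2/\alpha$ in modulus. This contradicts $|z|\le1$.
\end{proof}

The norm of this $u$ depends only on $q$, so we do not normalize it. Put $\xi_x=\mu_n(\{x\})/\mu(\{x\})-1$ and
\[
\zeta=|\xi_{x_0}|+|\xi_{x_1}|+|\xi_{x_2}|+\Big|\frac1N\sum_{y\in Y}\xi_y\Big|+\Big|\frac1N\sum_{x\in\mathcal L}\xi_x\Big|.
\]
The next lemma is deterministic.

\begin{lemma}\label{lem:leak}
If $q$ is large, there are $c_0,c>0$ such that, whenever $\|\xi\|\le c_0$, the function $f=\Prn u$ satisfies $\|u-f\|_{L^2(\mu_n)}\le C\|\xi\|$ and
\begin{align}
\|u-f\|&\ge c\max_{y,y'\in Y}|\xi_y-\xi_{y'}|,\label{eq:low1}\\
|u(o)-f(o)|&\ge N^{\beta-1}\Big(\frac cN\sum_{y\in Y}\xi_y^2-\zeta\Big).\label{eq:low2}
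\end{align}
\end{lemma}

\begin{proof}
Here $\eta=P\xi$. The entries of $P_n=I-A_n$ off the diagonal are
\[
P_n(x,x')=\frac{P(x,x')(1+\xi_{x'})}2\Big(\frac1{1+\eta(x)}+\frac1{1+\eta(x')}\Big).
\]
When $\tau=0$ the same formula holds on the diagonal, and when $\tau=1$ the rows sum to one. Make $P$ and $P_n$ symmetric by conjugating them with $\sqrt\mu$ and $\sqrt{\mu_n}$ respectively. The difference is bounded entrywise by $C\|\xi\|$ times the symmetrization of $I+P$, so its operator norm is at most $C\|\xi\|$. For small $c_0$, Lemma \ref{lem:example} then shows that $\Prn$ has rank one, and
\[
P_nf=\theta_nf,\qquad |\theta_n-2\alpha|\le C\|\xi\|,\qquad \|u-f\|_{L^2(\mu_n)}\le\frac2\gamma\|\Delta u\|\le C\|\xi\|.
\]
The masses of $x_1$ and $x_2$ are bounded below, so $|f(x_1)|$ and $|f(x_2)|$ lie in $[1/2,2]$. Note also that $|\eta(x_i)|\le\zeta$ for $i=0,1,2$, and that $\eta(y)=\alpha\xi_y+(1-\alpha)\xi_{x_1}$ on $Y$. Put $\Theta=\zeta+|f(x_0)|$. We now read the eigenvalue equation on each part of $\X$.

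\textit{At $x_2$.} Since $P_n(x_2,x_2)=2\alpha+O(\zeta)$, we get $\theta_n=2\alpha+O(\Theta)$.

\textit{On $Y$.} We have
\[
\frac{f(y)}{f(x_1)}=\frac{P_n(y,x_1)}{\theta_n-P_n(y,y)}.
\]
The right side is a rational function of $(\xi_y,\xi_{x_1},\eta(x_1),\theta_n-2\alpha)$, which is smooth near the origin and does not depend on $y$ or $\ell$. When the last three arguments vanish it equals $\varphi(\xi_y)/\alpha$, where
\[
g(x)=\frac12\Big(1+\frac1{1+\alpha x}\Big),\qquad \varphi(x)=(1-\alpha)g(x)\Big(1-\frac{(1-\alpha)x}{(1+\tau)(1+\alpha x)}\Big)^{-1}.
\]
Thus $f(y)/f(x_1)=\varphi(\xi_y)/\alpha+O(\Theta)$. As $\alpha\to0$ we have $\varphi'(0)\to1/(1+\tau)$. So for large $q$ and small $c_0$, the derivative of the rational function in $\xi_y$ is bounded below by a positive constant. Since $u$ is constant on $Y$, this proves \eqref{eq:low1}.

\textit{At $x_1$.} We have $P_n(x_1,y)=\frac\rho N\big((1+\xi_y)g(\xi_y)+O(\zeta)\big)$ and $P_n(x_1,x_0)=1-\rho+O(\zeta)$. Dividing the equation by $f(x_1)$ gives
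\[
2\alpha=\tau\rho+\frac\rho{\alpha N}\sum_{y\in Y}F(\xi_y)+O(\Theta),\qquad F(x)=(1+x)g(x)\big(\varphi(x)-\tau\alpha\big).
\]
Since $2\alpha=\tau\rho+\rho F(0)/\alpha$, it follows that $\frac1N\sum_y(F(\xi_y)-F(0))=O(\Theta)$. The function $F$ is analytic in $(\alpha,x)$ near the origin. For $\alpha=0$ it equals $(1+x)/(1-x/(1+\tau))$, whose second derivative at $0$ is $4$ if $\tau=0$ and $3/2$ if $\tau=1$. Hence $F''\ge1$ on $[-c_0,c_0]$ for large $q$ and small $c_0$. The linear term of $F$ contributes $O(\zeta)$, so $\frac1N\sum_y\xi_y^2\le C\Theta$. In other words,
\begin{equation}\label{eq:neck}
|f(x_0)|\ge\frac cN\sum_{y\in Y}\xi_y^2-\zeta.
\end{equation}

\textit{On $\mathcal T$.} As $u(o)=0$, we only need to bound $|f(o)|$, and we may change the sign of $f$ so that $f(x_0)\ge0$. The block $P_n^{\mathcal T}$ of $P_n$ has spectral radius at most $\alpha+C\|\xi\|<\theta_n$, and $I+P_n^{\mathcal T}$ has nonnegative entries. Therefore
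\[
(\theta_n-P_n^{\mathcal T})^{-1}=\sum_{j\ge0}(1+\theta_n)^{-j-1}(I+P_n^{\mathcal T})^j
\]
has nonnegative entries, and $f\ge0$ on $\mathcal T$. Regard $x_0$ as the only child of each leaf. For $x\in\mathcal T$ we have $\theta_n-P_n(x,x)\le3\alpha$, and the entries of $P_n$ from $x$ to its children sum to at least $3/4$. So $f(x)$ is at least $(4\alpha)^{-1}$ times the minimum of $f$ over the children of $x$. Iterating,
\[
f(o)\ge(\sqrt q/8)^{\ell}f(x_0)=N^{1/2-\log_q8}f(x_0)\ge N^{\beta-1}f(x_0).
\]
Together with \eqref{eq:neck} this proves \eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{1.} There are $O(N)$ points, each of mass at least $c/N$, so $\|\xi\|\to0$ in probability by Bernstein's inequality. Thus with probability tending to one Lemma \ref{lem:leak} applies and every point of $\X$ is a sample point. This gives the convergence in $L^2(\mu_n)$. Each term of $\zeta$ is the relative sampling error of a set whose mass is bounded below, so $\mathbb E\zeta\le Cn^{-1/2}$.

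Let $\pi\asymp1/N$ be the mass of a point of $Y$, and let $S(x)$ be the number of $y\in Y$ with $\xi_y\ge x/\sqrt{n\pi}$. Given $\xi_y$, the law of $\xi_{y'}$ is stochastically decreasing in $\xi_y$. The events counted by $S(x)$ are therefore pairwise negatively correlated, and $\operatorname{Var}S(x)\le\mathbb ES(x)$.

Let $\bar\Phi$ be the standard normal tail. Slud's inequality \cite{Slud} states that
\[
\mathbb P(\mathrm{Bin}(n,\pi)\ge j)\ge\bar\Phi\Big(\frac{j-n\pi}{\sqrt{n\pi(1-\pi)}}\Big)
\]
for $\pi\le1/4$ and integers $n\pi\le j\le n$. For large $\ell$ it gives $\mathbb ES(x)\ge N\bar\Phi(2x)$ when $1\le x\le\sqrt{\ln N}$. By Chebyshev's inequality, with probability tending to one $S(1)\ge cN$ and $S(\frac12\sqrt{\ln N})\ge1$. On this event
\[
\frac1N\sum_{y\in Y}\xi_y^2\ge\frac{cN}n,\qquad \max_{y\in Y}\xi_y\ge c\sqrt{\frac{N\ln N}n}.
\]
Since $\min_Y\xi\le\zeta$, inequality \eqref{eq:low1} gives the lower bound $c\sqrt{N\ln N/n}$ with probability tending to one. If $n\ge N^2/\ln N$, this is already at least $cN^\beta/n$. If $n<N^2/\ln N$, then $\mathbb E\zeta\le CN/(n\sqrt{\ln N})$, and \eqref{eq:low2} gives the lower bound $cN^\beta/n$ with probability tending to one. As $\kappa\asymp N$, the first part follows.

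\textit{2.} Fix $\ell$ and two distinct points $y,y'\in Y$. Almost surely $\|\xi\|\to0$, and by the law of the iterated logarithm $\limsup_n\sqrt{n/\ln\ln n}\,|\xi_y-\xi_{y'}|>0$. Now apply \eqref{eq:low1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Let $\beta\ge3/2$ and $t=\ln\kappa$. Along a regular sequence \eqref{S} eventually holds, and the first bound of Theorem \ref{thm:refined} is
\[
O\big(\sqrt{\kappa^{1-\beta}\ln\kappa}+\kappa^{3/2-\vartheta-\beta}\ln\kappa\big),
\]
which tends to zero. If $\beta<3/2$, apply Theorem \ref{thm:lower} with an exponent in $(\beta,3/2)$. Along the resulting sequence the uniform error tends to infinity in probability.
\end{proof}

\end{document}
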